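# Deep Networks Do Not Split: Ensembles versus Convolutional Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow network is a sum of small pieces, and depth efficiency theorems show that a deep network may need exponentially many of them. Known proofs depend on what the pieces are. We ask whether this matters: can a deep convolutional arithmetic circuit be replaced by a moderate sum of smaller models of *any* architecture? Without weight sharing it cannot. If each member of the sum has even one percent fewer effective parameters than the circuit, then for almost all weights exponentially many members are needed, both for exact realization and for arbitrarily good approximation. Throughout this range we determine the logarithm of the optimal number of members up to a constant factor, uniformly in the circuit's width and depth. With weight sharing the answer changes: at fixed width the optimal number is $N^{\Theta(\log N)}$, where $N$ is the number of inputs. We also prove that two channels per layer suffice for exponential depth efficiency over shallow circuits with arbitrarily overlapping receptive fields of bounded size.

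## 1 Introduction

Cohen, Sharir and Shashua (2016) compared two convolutional arithmetic circuits on $N$ inputs, each input being described by $M$ features. The deep one, HT model, has $\log_2N$ hidden layers of $r$ channels. The shallow one, CP model, is a linear combination of hidden channels, each a product of $N$ functions of one input. They proved that for almost all weights of HT model, shared across locations or not, CP model needs $\min\{r,M\}^{N/2}$ channels to realize or approximate the same function.

A channel of CP model is limited in two ways. It has a special *shape*, being a rank-1 tensor, and it is *small*, having fewer parameters than the deep network. The proof of Cohen et al. uses only the shape. This leaves open the possibility that a better designed channel would remove the exponential gap. We therefore ask:

> *How many members does an ensemble need in order to replace a deep network, if members may have any architecture, provided each has fewer parameters than the network?*

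An ensemble here is a linear combination. Its members may be deep rectifier networks, transformers, or tensor networks with cycles, and may contain any number of frozen constants. A shallow network splits readily in this sense, being the sum of two networks of half its width. For a deep network, counting parameters only shows that two members of half the size are necessary. Matricization shows nothing, since a member without any parameters can have full rank under every matricization.

Our main result (thm. 1 and corollary 1) is that HT model does not split. Let $P$ be its number of effective parameters. One member with $P$ parameters obviously suffices. *For fixed $M$ and $r$, with $0.99P$ parameters per member, the best possible architecture needs $2^{\Theta(N)}$ members for almost all weights.* The theorem gives matching upper and lower bounds for smaller budgets and growing widths as well.

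Weight sharing makes no difference in the theorem of Cohen et al., but it is decisive here. Saving $\Delta$ layers' worth of parameters in a shared network costs $2^{\Theta(r^2\Delta^2)}$ members (thm. 2), which at fixed width is only quasi-polynomial in $N$. Finally, we treat channels that may have more parameters than the deep network, but are products over overlapping receptive fields (thm. 3).

Sec. 2 collects background and sec. 3 defines the models. Sec. 4 states the results and outlines the arguments, and sec. 5 discusses their meaning and limits. Overlapping receptive fields, complete proofs and related work appear in app. A, B and C respectively.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\otimes$ for the tensor product. "Almost all" refers to Lebesgue measure.

To speak of an arbitrary model with $p$ parameters one must exclude space-filling curves. Call a subset of a Euclidean space *definable* if it is described by a first-order formula involving $+,\times,<,\exp$ and real constants. A function is definable if its graph is. This covers every finite network built from arithmetic operations, ReLU, max, thresholds, sigmoids, softmax and normalization. Closures of definable sets and derivatives of definable functions are definable.

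Definable sets form an o-minimal structure (Wilkie, 1996), and our proofs hold in any o-minimal expansion of the real field. We use the following standard facts (van den Dries, 1998, ch. 3, 4, 6 and 7).

- **(D1) Cells.** For every $s$, a definable set is a finite union of cells. Each cell is mapped bijectively by a coordinate projection onto an open subset of some $\mathbb R^{p'}$, with $C^s$ inverse. The largest $p'$ is the *dimension* of the set. In particular, almost every point of a definable set is interior to it. A definable function on an open cube is $C^s$ near almost every point.
- **(D2) Dimension.** Closure preserves dimension, and definable maps do not increase it. If a definable map has image of dimension $a$ and non-empty fibers of dimension at most (exactly) $a'$, its domain has dimension at most (exactly) $a+a'$. The dimension of the image of a polynomial map is the maximal rank of its Jacobian.
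- **(D3) Choice.** From a definable family of non-empty sets one can select an element by a definable function of the index.
- **(D4) Uniform finiteness.** In a definable family of subsets of $\mathbb R$, each set is a union of at most $C$ points and intervals, with $C$ depending only on the family.

For a vector-valued map $u$ that is $C^s$ near $w$, the *osculating space* of order $s$ is
$$O_s(u,w)=\operatorname{span}\{\partial^\alpha u(w):0\le|\alpha|\le s\}.$$
By the chain rule, for a $C^s$ map $\iota$,
$$O_s(u\circ\iota,v)\subseteq O_s(u,\iota(v)).\tag{1}$$

## 3 Convolutional Arithmetic Circuits and Ensembles

Let $N=2^L$ and $M,r\ge2$. Given representation functions $f_1,\dots,f_M$ on a Euclidean domain $\Omega$, a tensor $\mathcal A\in(\mathbb R^M)^{\otimes N}$ defines the score function
$$h(\mathbf x_1,\dots,\mathbf x_N)=\sum_{d_1,\dots,d_N}\mathcal A_{d_1\dots d_N}\prod_{i=1}^Nf_{d_i}(\mathbf x_i).$$

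### 3.1 Deep Network and Its Effective Parameters

HT model of width $r$ generates $\mathcal A$ by the recursion
$$\phi^{0,j,\gamma}=\mathbf a^{0,j,\gamma}\in\mathbb R^M,\qquad \phi^{l,j,\gamma}=\sum_{\alpha=1}^r a^{l,j,\gamma}_\alpha\,\phi^{l-1,2j-1,\alpha}\otimes\phi^{l-1,2j,\alpha},\qquad \mathcal A=\phi^{L,1,1}.\tag{2}$$
Here $l$ is the level, $j\in[N/2^l]$ the location and $\gamma\in[r]$ the channel. Level $L$ has a single channel. We write $\mathcal A(w)$ for the tensor generated by weights $w$.

The number of *effective parameters* $P=P_L$ is the dimension of the image of $\mathcal A(\cdot)$. Assume $r\le M^{N/2}$, let $b\ge0$ be the least integer with $M^{2^b}\ge r$, and set
$$\mu=N/2^{b+1},\qquad R=r\max\{r,M\}.$$
Thus $\mu=N/2$ if $r\le M$, and $\mu>N/(4\log_Mr)$ otherwise. Lemma 5 shows that
$$\tfrac34\mu R\le P\le8\mu R.\tag{3}$$

### 3.2 Shallow Network as an Ensemble

A *member family* is a non-empty definable set $\mathcal G\subseteq(\mathbb R^M)^{\otimes N}$. The tensors produced by a definable model with $p$ real parameters form a member family of dimension at most $p$. So does a finite union of such families, and hence different members may use different architectures.

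Let $\Sigma_Z(\mathcal G)$ be the closure of
$$\Big\{\sum_{z=1}^Z\lambda_zu_z:\lambda_z\in\mathbb R,\ u_z\in\mathcal G\Big\}.$$
The *ensemble size* $Z_{\mathcal G}(\mathcal A)$ is the least $Z\ge1$ with $\mathcal A\in\Sigma_Z(\mathcal G)$, or infinity if there is none. CP model is the case where $\mathcal G$ consists of rank-1 tensors.

### 3.3 Shared Coefficients

Under sharing, the weights in eq. 2 do not depend on $j$. We write $\mathcal A^{\rm sh}(w)$ for the generated tensor and $P^{\rm sh}=P^{\rm sh}_L$ for the number of effective parameters. For $r\le M$, lemma 7 gives
$$P^{\rm sh}=Mr+(L-\tfrac32)\nu,\qquad \nu:=r(r-1).\tag{4}$$
Each additional layer thus contributes $\nu$ parameters.

## 4 Theorems of Ensemble Size

Our fundamental result is the following.

**Theorem 1.** *For an integer $p\ge0$, define*
$$\Lambda=\mu\,\ln\Big(2+\frac{P}{p+\mu}\Big).$$

*(a) Let $0<\epsilon\le1$ and $p\le(1-\epsilon)P$. For every member family $\mathcal G$ of dimension at most $p$, almost all weights $w$ satisfy*
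$$\ln Z_{\mathcal G}(\mathcal A(w))\ge\frac{\epsilon^3}{6000}\,\Lambda-1.$$

*(b) For every $p$ there is a member family of dimension at most $p$ that realizes every $\mathcal A(w)$ exactly with at most $e^{24\Lambda}$ members.*

In terms of networks, the lower bound reads as follows.

**Corollary 1.** *Let $f_1,\dots,f_M$ be linearly independent in $L^2(\Omega)$. Let $g(\mathbf x_1,\dots,\mathbf x_N;\theta)$ be any definable function, with $\theta\in\mathbb R^p$ and $p\le(1-\epsilon)P$. Draw the weights of HT model from a distribution with a density. With probability one, its score function is not an $L^2$ limit of functions $\sum_{z=1}^Z\lambda_zg(\cdot\,;\theta_z)$ with $\ln Z<\epsilon^3\Lambda/6000-1$.*

For fixed $\epsilon$, the ensemble size is therefore $2^{\Omega(N)}$ when $r$ is polynomial in $M$, and $2^{\Omega(N/\log N)}$ when $r$ is polynomial in $N$. Part (b) shows that the loss of a logarithm for wide networks is real. The members in corollary 1 need not use the representation functions of the deep network.

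To compare with the theorem of Cohen et al., take $3\le r\le M$ and $p=NM$, the number of weights in a channel of CP model. Eq. 3 gives $p\le\frac89P$, and thm. 1 gives ensemble size $r^{\Omega(N)}$. Up to the constant in the exponent, their bound for unshared weights thus holds for every channel with that many weights.

The corresponding statement for shared weights is false.

**Theorem 2.** *Let $r\le M$, let $\Delta$ be an integer with $4\log_2(2P^{\rm sh})\le\Delta\le L-2$, and set $p=P^{\rm sh}-\Delta\nu$.*

*(a) For every member family $\mathcal G$ of dimension at most $p$, almost all shared weights satisfy $Z_{\mathcal G}(\mathcal A^{\rm sh}(w))\ge2^{\nu\Delta^2/8}$.*

*(b) Some member family of dimension at most $p$ realizes every $\mathcal A^{\rm sh}(w)$ exactly with at most $2^{4\nu\Delta^2}$ members. Some finite family does so with at most $(N+1)^{Mr+Lr^2}$ members.*

Fix $r\le M$ and $\epsilon$, let $L$ grow, and take $\Delta=\lfloor\epsilon L/2\rfloor$. It follows that for every budget $0\le p\le(1-\epsilon)P^{\rm sh}$, the optimal ensemble size is $N^{\Theta(\log N)}$.

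### 4.1 Proof Sketches

Cohen et al. certify hardness through the matricization rank of a single tensor. No such certificate exists here, because every tensor $\mathcal A$ is easy for the zero-dimensional family $\{\mathcal A\}$. We must instead use the way $\mathcal A(w)$ moves with the weights.

Suppose $Z$ members suffice on a set of weights of positive measure. On some open set they can then be chosen as smooth functions of $w$, and we differentiate up to $s$ times *with respect to the weights*. A member moves within a $p$-dimensional set, so its derivatives span at most $\binom{p+s}{s}$ dimensions, whatever its architecture. Hence
$$Z\ge\dim O_s(\mathcal A,w)\Big/\binom{p+s}{s}.$$
Uniform finiteness lets this inequality pass to limits of ensembles.

To bound the numerator, we set the top layers so that the network becomes a tensor product of $m$ independent subnetworks. This loses only $O(mr^2)$ effective parameters, because the output of a subnetwork determines the subspaces through which its two halves communicate with the layers above. Derivatives in distinct subnetworks yield linearly independent tensors. For $s$ a small fraction of $m$, the ratio above therefore behaves like $(P/p)^s$, and a constant-factor shortage of parameters is raised to a power proportional to $\mu$.

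Under sharing the tensor product becomes a tensor power. Its osculating spaces grow only polynomially in $m$, which accounts for the different answer. Both upper bounds come from expanding eq. 2 in the weights.

### 4.2 Generalization

The argument needs only that the derivatives of a member be confined to a small space, and this can follow from shape as well as from size. In app. A we let each hidden channel be a product of arbitrary functions over all $k$-subsets of the inputs. Such a channel may have far more than $P$ parameters. Nevertheless $\exp(\Omega(N/k^2))$ channels are needed, even when $M=r=2$.

## 5 Discussion

Thm. 1 gives a form of depth efficiency that makes no reference to a competing architecture. A wide shallow network can distribute its parameters among independent summands at no cost. The unshared deep network cannot: in any ensemble of moderate size, members must be allowed nearly as many parameters as the whole network. Its own output layer is consistent with this, since the $r$ channels it sums all depend on the same lower layers.

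Thm. 2 shows that the shared and unshared cases of the theorem of Cohen et al. hold for different reasons. Without sharing, the small size of the shallow channels already forces an exponential gap. With sharing and fixed width, small size forces only a quasi-polynomial gap, and the rest is due to the rank-1 shape.

Two limitations are inherent. The exceptional set of weights depends on $\mathcal G$, so the family must be fixed before the weights are drawn. Also, as in the work of Cohen et al., we exclude arbitrarily good approximation without bounding the error from below. No uniform error bound is possible at this generality, since a fine finite net has dimension zero.

Two quantitative questions remain open: the optimal dependence on $\epsilon$ in thm. 1, and the optimal dependence on $k$ in thm. 3.

## References

- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
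- P. Chatterjee, D. Kush, S. Saraf, A. Shpilka. Lower bounds for set-multilinear branching programs. *CCC*, 2024.
- N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.
- N. Cohen, A. Shashua. Convolutional rectifier networks as generalized tensor decompositions. *ICML*, 2016.
- N. Cohen, A. Shashua. Inductive bias of deep convolutional networks through pooling geometry. *ICLR*, 2017.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. Garg, V. Makam, R. Oliveira, A. Wigderson. More barriers for rank methods, via a "numeric to symbolic" transfer. *FOCS*, 2019.
- N. Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. *ECCC*, 2012.
- N. Kayal, C. Saha. Lower bounds for sums of products of low arity polynomials. *ECCC*, 2015.
- V. Khrulkov, A. Novikov, I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018.
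- N. Krishnan, E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.
- M. Kumar, S. Saraf. Sums of products of polynomials in few variables: lower bounds and polynomial identity testing. *CCC*, 2016.
- H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.*, 2017.
- A. K. Narayanan. Arithmetic circuit lower bounds from sumset expansion. arXiv:2607.15848, 2026.
- N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*, 1997.
- R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 2010.
- O. Sharir, A. Shashua. On the expressive power of overlapping architectures of deep learning. *ICLR*, 2018.
- R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
- A. Vitushkin, G. Henkin. Linear superpositions of functions. *Russian Math. Surveys*, 1967.
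- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
- J. Zhang, L. Cui, F. Gouza. On deep ensemble learning from a function approximation perspective. arXiv:1805.07502, 2018.

## Appendix A. Generalization to Overlapping Receptive Fields

For $1\le k<N$, let $\mathcal G_k$ be the family of tensors
$$u_{d_1\dots d_N}=\prod_{S\subseteq[N],\,|S|=k}g_S\big((d_i)_{i\in S}\big),$$
with arbitrary real factors $g_S$. This is a hidden channel that applies an arbitrary filter to every receptive field of size $k$, contiguous or not, and then performs global product pooling.

The case $k=1$ is CP model. For $k=2$, the single channel $\prod_j\mathbb 1[d_{2j-1}=d_{2j}]$ already has full rank under the matricization used by Cohen et al.

**Theorem 3.** *For all $M,r\ge2$, almost all unshared weights satisfy*
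$$Z_{\mathcal G_k}(\mathcal A(w))\ge\tfrac13\exp\Big(\frac{N}{2^{14}k^2}\Big).$$

In the other direction, $r^{N/k}$ channels always suffice. Choose $l$ with $2^l\le k<2^{l+1}$. Then $\mathcal A$ is a linear combination of the $r^{N/2^{l+1}}$ tensors $\bigotimes_j(\phi^{l,2j-1,\alpha_j}\otimes\phi^{l,2j,\alpha_j})$, all of which lie in $\mathcal G_k$.

## Appendix B. Proofs

### B.1 Differentiating an Ensemble

The first lemma allows us to differentiate approximations.

**Lemma 1.** *Let $Q\subset\mathbb R^n$ be a bounded open cube and $E:Q\times(0,1)\to\mathbb R$ a definable function. Let $\partial_iE$ be the derivative in $w_i$ where it exists, and zero elsewhere. If $E(\cdot,\delta)\to0$ in measure as $\delta\to0$, then $\partial_iE(\cdot,\delta)\to0$ in measure.*

*Proof.* Fix $\eta>0$. For $\tau>0$ and either choice of sign, consider the set of $w$ with $|E(w,\delta)|\le\tau$ and $\pm\partial_iE(w,\delta)\ge\eta$. By (D4) it meets each line parallel to axis $i$ in at most $C$ points and intervals, with $C$ independent of the line, $\tau$ and $\delta$. By the mean value theorem, each interval has length at most $2\tau/\eta$. If $a$ is the side of $Q$, Fubini's theorem gives
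$$\operatorname{vol}\{|\partial_iE(\cdot,\delta)|\ge\eta\}\le\operatorname{vol}\{|E(\cdot,\delta)|>\tau\}+4Ca^{n-1}\tau/\eta.$$
Let $\delta\to0$, and then $\tau\to0$. ∎

For subspaces $B,V$ of a tensor space, let $B\cdot V$ be the span of the entrywise products of their elements. Thm. 1 and 2 use only the case where $B$ is spanned by the all-ones tensor, so that $B\cdot V=V$.

**Lemma 2.** *Let $F$ be a polynomial map from $\mathbb R^n$ to tensors, $\mathcal G$ a member family, and $B$ a subspace. Suppose that every definable map $u$ from an open cube of $\mathbb R^n$ into $\mathcal G$ satisfies $\dim(B\cdot O_s(u,w))\le K$ for almost all $w$. If $F(w)\in\Sigma_Z(\mathcal G)$ on a set of positive measure, then*
$$\dim(B\cdot O_s(F,w_0))\le ZK\quad\text{for every }w_0\in\mathbb R^n.$$

*Proof.* Fix a basis of $B$. Let $J_u(w)$ be the matrix whose columns are the entrywise products of basis elements with the derivatives $\partial^\alpha u(w)$, $|\alpha|\le s$. Its rank is $\dim(B\cdot O_s(u,w))$.

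Put $\rho=\operatorname{rank}J_F(w_0)$, and assume $\rho\ge1$. Some $\rho\times\rho$ minor of $J_F$ is a non-zero polynomial in $w$. The set $\{w:F(w)\in\Sigma_Z(\mathcal G)\}$ is definable, so by (D1) it contains a bounded open cube $Q$. Shrink $Q$ so that the minor has no zero on its closure. By compactness there is $\eta>0$ such that any matrix entrywise within $\eta$ of some $J_F(w)$, $w\in Q$, has rank at least $\rho$.

By (D3) there are definable maps $\lambda_z:Q\times(0,1)\to\mathbb R$ and $u_z:Q\times(0,1)\to\mathcal G$ such that $H=\sum_{z=1}^Z\lambda_zu_z$ satisfies
$$\|H(w,\delta)-F(w)\|<\delta.$$
Apply lemma 1 repeatedly to the entries of $H-F$. All their $w$-derivatives of order at most $s$ tend to zero in measure. For each fixed $\delta$, these are ordinary derivatives almost everywhere, by (D1).

We may therefore fix $\delta$ so that $J_H$ is within $\eta$ of $J_F$ on a set of positive measure. Choose $w$ in this set such that all $\lambda_z$ and $u_z$ are $C^s$ near $w$, and the assumed bound holds at $w$ for each $u_z$. Leibniz's rule gives $O_s(H,w)\subseteq\sum_zO_s(u_z,w)$. Hence $\rho\le\operatorname{rank}J_H(w)\le ZK$. ∎

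**Lemma 3.** *Let $F$ be a polynomial map and $\dim\mathcal G\le p$. For every $s$ and $w_0$, almost all $w$ satisfy*
$$Z_{\mathcal G}(F(w))\ge\dim O_s(F,w_0)\Big/\binom{p+s}{s}.$$

*Proof.* Decompose $\mathcal G$ into cells as in (D1), and let $u$ be a definable map from a cube into $\mathcal G$. The preimages of the cells are finitely many definable sets covering the cube. So almost every $w$ has a neighborhood on which $u$ is $C^s$ and stays in one cell.

Let $\pi$ be the projection of that cell onto an open subset of $\mathbb R^{p'}$, where $p'\le p$, and let $\psi$ be its inverse. Near $w$ we have $u=\psi\circ(\pi\circ u)$. By eq. 1, $O_s(u,w)\subseteq O_s(\psi,\pi(u(w)))$, and the latter has dimension at most $\binom{p+s}{s}$. Apply lemma 2 with this value of $K$. ∎

### B.2 Derivatives and Parameters of HT Model

**Lemma 4.** *Let $1\le\ell\le L$ and $m=2^{L-\ell}$.*

*(a) With $q=P_\ell-1$, some $w_0$ satisfies $\dim O_s(\mathcal A,w_0)\ge\sum_{i=0}^s\binom miq^i$ for all $s$.*

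*(b) With $q=P^{\rm sh}_\ell-1$, some $w_0$ satisfies $\dim O_m(\mathcal A^{\rm sh},w_0)\ge\binom{q+m}{m}$.*

*Proof.* Let $T(v)$ be the output of the network with $\ell$ levels and weights $v$, unshared in (a) and shared in (b). Choose $v_0$ at which $T\ne0$ and the Jacobian has rank $q+1$. After reordering the weights, the tensors $T,\partial_1T,\dots,\partial_qT$ are linearly independent at $v_0$.

Set all weight vectors above level $\ell$ to the first standard basis vector. The output becomes $\bigotimes_{j=1}^m\phi^{\ell,j,1}$. By eq. 1 it suffices to bound the osculating spaces of this restricted map.

(a) The restricted map is $T(v_1)\otimes\dots\otimes T(v_m)$, with independent $v_j$. At $(v_0,\dots,v_0)$, choose at most $s$ factors and differentiate each once, in one of its first $q$ weights. The results are distinct tensor products of linearly independent vectors, so they are linearly independent.

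(b) The restricted map is $T(v)^{\otimes m}$. Put $v=v_0+\tau$, with $\tau$ supported on the first $q$ coordinates. Let $\xi_0,\dots,\xi_q$ be functionals dual to $T,\partial_1T,\dots,\partial_qT$ at $v_0$. Then $\xi_0(T)=1+O(|\tau|^2)$ and $\xi_i(T)=\tau_i+O(|\tau|^2)$. For a multi-index $\beta$ with $|\beta|\le m$,
$$\big(\xi_0^{\otimes(m-|\beta|)}\otimes\xi_1^{\otimes\beta_1}\otimes\dots\otimes\xi_q^{\otimes\beta_q}\big)\big(T^{\otimes m}\big)=\tau^\beta+O(|\tau|^{|\beta|+1}).$$
These $\binom{q+m}{m}$ functions have linearly independent Taylor polynomials of degree $m$. The corresponding functionals are therefore linearly independent on the osculating space of order $m$. ∎

**Lemma 5.** *There is a multilinear map $\Psi$ of at most $8\mu$ arrays, each with at most $R$ entries, whose image contains every $\mathcal A(w)$. Moreover, eq. 3 holds.*

*Proof.* Let $b'=\max\{b-1,0\}$. At each location of level $b'$, treat $(\phi^{b',j,\gamma})_\gamma$ as a free array. It has $rM^{2^{b'}}\le R$ entries. At each location of a higher level, take the array of its at most $r^2\le R$ weights. There are fewer than $2N/2^{b'}\le8\mu$ arrays, and eq. 2 is linear in each. This defines $\Psi$ and gives $P\le8\mu R$.

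Next we show $P_{b+1}\ge R$. If $b=0$, one level generates all $M\times M$ matrices of rank at most $r$. These include all matrices supported on $r$ given rows, a space of dimension $rM=R$.

If $b\ge1$, use identity weight matrices at levels $1,\dots,b-1$. Choose standard basis vectors at level $0$ so that the $r$ products $\phi^{b-1,2j-1,\alpha}\otimes\phi^{b-1,2j,\alpha}$ are distinct standard basis tensors, the same for each $j$. This is possible since $M^{2^b}\ge r$. Let $V$ be their span. Level $b$ can produce arbitrary elements of $V$, so level $b+1$ generates all of $V\otimes V$, of dimension $r^2=R$.

Finally, $\mathcal A$ is linear in its top weights, so $O_1(\mathcal A,w)$ is the column space of the Jacobian. Lemma 4(a) with $\ell=b+1$ and $s=1$ gives $P\ge\mu(R-1)\ge\frac34\mu R$, as $R\ge4$. ∎

The next lemma says that cutting the network into subnetworks loses few parameters. It is what places the threshold at $P$ itself.

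**Lemma 6.** *For $1\le\ell\le L$ and $m=2^{L-\ell}$, we have $m(P_\ell-1)\ge P-5mr^2$.*

*Proof.* For $i\in[2m]$, let $\Phi_i$ be the matrix with columns $\phi^{\ell-1,i,1},\dots,\phi^{\ell-1,i,r}$. Viewed as a matrix whose rows are indexed by the first half of its modes,
$$\phi^{\ell,j,1}=\Phi_{2j-1}\operatorname{diag}(\mathbf a^{\ell,j,1})\,\Phi_{2j}^\top.$$
Let $\rho\le r$ be the largest rank that $\Phi_i$ can have. Taking $\Phi_{2j-1}=\Phi_{2j}$ of rank $\rho$ and $\mathbf a^{\ell,j,1}=\mathbf 1$ gives a matrix of rank $\rho$. Hence the set $W$ of weights for which all $m$ matrices $\phi^{\ell,j,1}$ have rank $\rho$ is dense and definable. On $W$, the column and row spaces of $\phi^{\ell,j,1}$ equal the column spaces of $\Phi_{2j-1}$ and $\Phi_{2j}$.

Consider the set of pairs $\big((\phi^{\ell,j,1})_{j\in[m]},\mathcal A\big)$ arising from $W$. Its projection to the first component has dimension at most $mP_\ell$.

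Within a fiber of this projection, the columns of each $\Phi_i$ lie in a fixed space of dimension at most $r$. The matrices $\Phi_i$ are thus described by $2mr^2$ numbers. The tensor $\mathcal A$ is a polynomial in these numbers and in the fewer than $2mr^2$ weights of levels $\ell,\dots,L$. Each fiber therefore has dimension at most $4mr^2$.

Since $\mathcal A(W)$ is dense in the image of $\mathcal A$, (D2) gives
$$P\le mP_\ell+4mr^2\le m(P_\ell-1)+5mr^2.\qquad∎$$

**Lemma 7.** *In the shared model with $r\le M$, the tuples $(\phi^{l,1},\dots,\phi^{l,r})$ of channels at a level $l<L$ form a set of dimension $Mr+l\nu$. Moreover, eq. 4 holds.*

*Proof.* By (D2) we may restrict to the dense set of weights with independent level-$0$ vectors, invertible weight matrices and non-zero top weights. At every level $l<L$ the $r$ channels are then independent. Let $\mathcal U_l$ be the set of subspaces they can span, each subspace identified with its orthogonal projector. Changing the level-$l$ weights produces any basis of such a subspace.

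We have $\dim\mathcal U_0=r(M-r)$. The $r$-tuples of lines $\mathbb Ru_1,\dots,\mathbb Ru_r$ that span an element of $\mathcal U_l$ form a set of dimension $\dim\mathcal U_l+\nu$. This set maps onto $\mathcal U_{l+1}$ by taking $\operatorname{span}\{u_\alpha\otimes u_\alpha\}_\alpha$.

The map is finite-to-one. Indeed, the rank of $\sum_\alpha c_\alpha u_\alpha\otimes u_\alpha$ is the number of non-zero $c_\alpha$, so the rank-1 elements of the span determine the lines. Thus $\dim\mathcal U_l=r(M-r)+l\nu$. Choosing a basis adds $r^2$ dimensions, which proves the first claim.

The output ranges over the symmetric matrices whose column space belongs to $\mathcal U_{L-1}$. These form a set of dimension $\dim\mathcal U_{L-1}+r(r+1)/2$, which is eq. 4. ∎

### B.3 Proof of Theorems 1 and 2

**Proof of theorem 1.** (a) Write $Z=Z_{\mathcal G}(\mathcal A(w))$ and $x=P/(p+\mu)$. We prove that almost everywhere
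$$\ln Z\ge\frac{\epsilon^3\mu}{960}-\frac14\qquad\text{and}\qquad\ln Z\ge\mu\ln\frac{x}{22}.\tag{5}$$

The first bound is trivial if $\epsilon\mu<30$. Otherwise let $m$ be the largest power of two not exceeding $\epsilon\mu/30$. Define $\ell$ by $m=2^{L-\ell}$, and put
$$q=P_\ell-1,\qquad s=\lfloor\epsilon m/4\rfloor.$$
Eq. 3 gives $\mu r^2\le\frac43P$, so $5mr^2\le\epsilon P/4$. By lemma 6, $mq\ge(1-\epsilon/4)P$. Also $s\le m\le\epsilon P/4$. Therefore
$$(m-s)q\ge(1-\epsilon/2)P,\qquad p+s\le(1-3\epsilon/4)P.$$
The ratio of the two right-hand sides is at least $1/(1-\epsilon/4)\ge e^{\epsilon/4}$. Lemmas 3 and 4(a) now give
$$Z\ge\frac{\binom msq^s}{\binom{p+s}{s}}=\prod_{i=1}^s\frac{(m-i+1)q}{p+i}\ge e^{\epsilon s/4}.$$
Since $s>\epsilon m/4-1$ and $m>\epsilon\mu/60$, the first bound follows.

For the second bound take $\ell=b+1$ and $s=m=\mu$. The osculating space in lemma 4(a) has dimension at least $P_{b+1}^{\,\mu}\ge R^\mu$. By lemma 3 and eq. 3,
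$$Z\ge\frac{R^\mu}{\binom{p+\mu}{\mu}}\ge\Big(\frac{\mu R}{e(p+\mu)}\Big)^\mu\ge\Big(\frac{x}{22}\Big)^\mu.$$

If $x<500$ then $\ln(2+x)<6.25$, and the first bound in eq. 5 proves the claim. If $x\ge500$ then $(x/22)^2\ge2+x$, and the second gives $\ln Z\ge\Lambda/2$.

(b) Let $a=1+\lfloor p/(8\mu)\rfloor$, so that $a\ge(p+\mu)/(9\mu)$. Partition the entries of each array in lemma 5 into at most $\lceil R/a\rceil$ groups of size at most $a$. Let $\mathcal G$ consist of the values of $\Psi$ at arrays that each have unit norm and are supported on one group. This is a finite union of images of products of spheres, of dimension at most $8\mu(a-1)\le p$.

By multilinearity, every $\mathcal A(w)$ is a linear combination of at most $\lceil R/a\rceil^{8\mu}$ elements of $\mathcal G$. By eq. 3,
$$\lceil R/a\rceil\le1+12x\le(2+x)^3,$$
so this number is at most $e^{24\Lambda}$. ∎

**Proof of theorem 2.** (a) Put $j=\lfloor(\Delta-1)/2\rfloor$, $m=2^j$ and $\ell=L-j$. By eq. 4, the number $q=P^{\rm sh}_\ell-1$ satisfies
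$$q-p=(\Delta-j)\nu-1\ge\Delta\nu/2,$$
where we used $\nu\ge2$. The assumption on $\Delta$ gives
$$m/P^{\rm sh}\ge2^{\Delta/2-1}/P^{\rm sh}\ge2^{\Delta/4}.$$
By lemmas 3 and 4(b), almost everywhere
$$Z_{\mathcal G}(\mathcal A^{\rm sh}(w))\ge\frac{\binom{q+m}{m}}{\binom{p+m}{m}}=\prod_{i=p+1}^q\frac{m+i}{i}\ge\Big(\frac m{P^{\rm sh}}\Big)^{q-p}\ge2^{\nu\Delta^2/8}.$$

(b) Put $j=\Delta+2$, and expand $\mathcal A^{\rm sh}$ as a polynomial in the weights of the top $j$ levels. There are at most $jr^2$ such weights, each appearing with degree at most $2^{j-1}$. Hence there are at most $2^{j^2r^2}$ monomials. Since $\Delta\ge8$ and $r^2\le2\nu$, this is at most $2^{4\nu\Delta^2}$.

The coefficient of each monomial is a tensor-valued polynomial function of the channels at level $L-j$. Let $\mathcal G$ be the union of the ranges of these coefficients. By lemma 7,
$$\dim\mathcal G\le Mr+(L-\Delta-2)\nu\le p.$$

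For the last claim, expand in all the weights. There are at most $Mr+Lr^2$ of them, each of degree at most $N$, and the coefficients are fixed tensors. ∎

### B.4 Proof of Corollary 1

Fix $Z$ below the stated bound, and write $h_w$ for the score function. A *grid* $\Gamma$ consists of $M$ points $\mathbf x_i^{(1)},\dots,\mathbf x_i^{(M)}\in\Omega$ for each $i\in[N]$. Evaluating a function at the $M^N$ combinations of these points yields a tensor. For $h_w$ this tensor is
$$(F_1\otimes\dots\otimes F_N)\mathcal A(w),\qquad F_i=\big(f_{d'}(\mathbf x_i^{(d)})\big)_{d,d'}.$$

Call $\Gamma$ *regular* if all $F_i$ are invertible. Regular grids have positive measure, because the integral of $(\det F_i)^2$ is $M!$ times the Gram determinant of $f_1,\dots,f_M$.

Let $\mathcal G_\Gamma$ be the set of tensors obtained by evaluating the functions $g(\cdot\,;\theta)$ on $\Gamma$. It is definable, of dimension at most $p$. Call $(w,\Gamma)$ *bad* if the tensor of $h_w$ lies in $\Sigma_Z(\mathcal G_\Gamma)$. The set of bad pairs is measurable, being the preimage of a definable set under a measurable map.

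For regular $\Gamma$, thm. 1 applied to $(F_1\otimes\dots\otimes F_N)^{-1}\mathcal G_\Gamma$ shows that the bad $w$ have measure zero. By Fubini's theorem, for almost every $w$, almost no regular grid is bad.

On the other hand, suppose $h_w$ is an $L^2$ limit of ensembles with $Z$ members. A subsequence converges outside a null subset of $\Omega^N$. Almost every grid avoids that subset, so almost every grid is bad for $w$. Such $w$ therefore have measure zero. ∎

### B.5 Proof of Theorem 3

Restricting all indices to $\{1,2\}$ maps both $\mathcal G_k$ and HT model to their counterparts with $M=2$. We may thus assume $M=2$, and view tensors as functions of $y\in\{\pm1\}^N$. We may also require the factors $g_S$ to be nowhere zero, since such channels are dense in $\mathcal G_k$ and give the same $\Sigma_Z$.

Let $c=2^\ell$ be the least power of two with $c\ge256k^2$, so that $c<512k^2$. The claim is trivial if $N<32c$. Otherwise, split $[N]$ into $m=N/c\ge32$ consecutive blocks $I_1,\dots,I_m$. Write $y_A=\prod_{i\in A}y_i$, and let $B_t$ be the span of the monomials $y_A$ with $|A|\le t$. We apply lemma 2 with
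$$s=m,\qquad B=B_t,\qquad t=\frac N2-\frac3{16}m\sqrt c.$$

*Derivatives of a channel.* Let $u(w)$ be a definable map into the family. By (D3) its factors can be chosen definably, and by (D1) they are $C^m$ near almost every $w$. There,
$$\partial_iu=u\cdot\sum_S\frac{\partial_ig_S}{g_S},$$
and the sum, together with all its $w$-derivatives, lies in $B_k$. By induction $O_m(u,w)\subseteq u(w)\cdot B_{km}$.

Since $t+km\le N/2-m\sqrt c/8$, Hoeffding's inequality gives
$$\dim(B_t\cdot O_m(u,w))\le\dim B_{t+km}\le2^Ne^{-m/32}.$$

*Derivatives of the deep network.* Give the first two channels of level $0$ the functions $1$ and $y_i$, and use identity weights at levels $1,\dots,\ell-1$. Give the first channel at location $j$ of level $\ell$ the weights $(1,v_j,0,\dots,0)$. With higher levels set as in lemma 4, the output is
$$\prod_{j=1}^m(1+v_jy_{I_j}).$$
At the weights $w_0$ corresponding to $v=0$, the space $O_m(\mathcal A,w_0)$ thus contains every product of the monomials $y_{I_j}$.

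Multiplying $y_A$ by $y_{I_j}$ complements $A$ within $I_j$. Hence $y_A\in B_t\cdot O_m(\mathcal A,w_0)$ whenever
$$Y:=\sum_{j=1}^m\Big(\frac c2-|X_j|\Big)\le t,\qquad X_j:=|A\cap I_j|-\frac c2.$$
For uniformly random $A$ the $X_j$ are independent, with $\mathbb EX_j^2=c/4$ and $\mathbb EX_j^4\le3(c/4)^2$. Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt{c/12}$. So $Y$ has mean at most $N/2-0.288\,m\sqrt c$, and standard deviation at most $\sqrt N/2\le0.089\,m\sqrt c$. By Cantelli's inequality $\Pr[Y\le t]\ge\frac12$, and therefore
$$\dim(B_t\cdot O_m(\mathcal A,w_0))\ge2^{N-1}.$$

Lemma 2 now yields $Z_{\mathcal G_k}(\mathcal A(w))\ge\frac12e^{m/32}$ almost everywhere, and $m/32>N/(2^{14}k^2)$. ∎

## Appendix C. Related Work

The models and the "almost all weights" viewpoint are those of Cohen, Sharir and Shashua (2016). Their matricization method was extended to rectifier networks (Cohen and Shashua, 2016), pooling geometry (Cohen and Shashua, 2017) and recurrent networks (Khrulkov et al., 2018). The grids in app. B.4 come from the first of these extensions. Sharir and Shashua (2018) show that overlapping receptive fields can give an exponential advantage over non-overlapping networks. Thm. 3 is a separation in the opposite direction, against a single overlapping layer.

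The exponential lower bounds for linear combinations that we know of assume a particular kind of member. Lin et al. (2017) and Zhang et al. (2018) treat smooth neurons, through Taylor expansion in the inputs. Chatterjee et al. (2024) treat ordered branching programs. Lower bounds for fixed linear spaces, such as that of Barron (1993), correspond to $p=0$. Krishnan and Mossel (2026) use rationally independent constants to bound exact computation by ReLU networks. To our knowledge, no earlier result gives an exponential bound from the members' parameter count alone, or locates the threshold at the parameter count of the target.

Several ingredients of our method are classical. Counting Taylor coefficients to rule out superpositions of functions of fewer variables goes back to Hilbert's thirteenth problem. As a function of the weights, an ensemble is a linear superposition in the sense of Vitushkin and Henkin (1967). The case $s=1$ of lemma 3 is the usual dimension bound for secant varieties associated with Terracini's lemma. Spans of derivatives as a complexity measure are due to Nisan and Wigderson (1997).

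Showing that one parametrized family escapes another is the subject of elusive functions (Raz, 2010; see Narayanan, 2026, for recent constructions). The first step of lemma 2 is a definable counterpart of the "numeric to symbolic" transfer of Garg et al. (2019), which turns a containment of images into a power series identity. Our bounds use the additive form of an ensemble, and do not give elusive functions against general maps.

The proof of thm. 3 combines Kayal's (2012) shifted partial derivatives with a dimension count on the cube in the style of Smolensky (1987). Kayal and Saha (2015) and Kumar and Saraf (2016) prove lower bounds for sums of products of polynomials in few variables. Their bounds concern formal identities for explicit polynomials. Thm. 3 concerns generic weights, and holds already for equality of functions on binary inputs, with a target of width two.
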